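# Three Noise-injected ReLU Units Are Universal Approximators in Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In two or more variables, one-hidden-layer networks of a fixed width are not universal approximators for any continuous activation function. We show that this obstruction disappears when the parameters receive independent, identically distributed perturbations and the output is averaged. There is a bounded symmetric noise law, of any prescribed variance, for which the expected outputs of ReLU networks with three hidden units are dense in $L^p$, $p<\infty$, on every bounded open set in every dimension. Such laws are generic in the sense of Baire category, and no bounded noise law achieves this with two units. Uniform approximation at a fixed width is also possible, even when the noise has a $C^k$ density, but that width must grow with the dimension.

**Keywords:** noise injection, ReLU networks, fixed width, universal approximation, Baire category.

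**Mathematics Subject Classification:** 41A30, 60E10, 68T07.

## 1 Introduction and Results

A feedforward network with one hidden layer of $N$ units computes

$$f_N(x)=\sum_{j=1}^N a_j\,\psi\Big(\sum_{i=1}^d w_{j,i}x_i+b_j\Big),\qquad x\in\mathbb R^d, \tag{1}$$

with output weights $a_j$, input weights $w_{j,i}$, biases $b_j$ and activation function $\psi$. For continuous sigmoidal $\psi$, Cybenko [1] proved that these functions approximate every continuous function on a cube when $N$ is unrestricted. Barron [2] obtained the order $O(N^{-1/2})$ for targets with a finite first Fourier moment.

When $d\ge2$, the growth of $N$ cannot be avoided. The function (1) is a sum of $N$ ridge functions, and Maiorov [3] showed that the worst-case $L^2$ error of such sums over a Sobolev ball of smoothness $s$ has order $N^{-s/(d-1)}$. Universal networks of fixed size therefore use more layers. Maiorov–Pinkus [4] constructed one with two hidden layers and a specially designed activation, and Yarotsky [5] gave deeper examples with elementary activations. Recently, Cheng–Wang–Wang [6] proved that for $d\ge2$ the least number of hidden units for uniform approximation, over all depths and all locally integrable activations, is $d+1$. They also attained $d+1$ in $L^p$ with a continuous activation. In either norm the count must depend on $d$, since a network with fewer than $d$ first-layer units is constant along some direction.

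Ikuta–Uwate–Nishio [7] reported experiments in which perturbed networks outperform ordinary ones. Universal approximation theorems for random networks were proved by Foong–Burt–Li–Turner [8] for Bayesian networks and by Manita et al. [9] for dropout, with the size growing as the error decreases. Akiyama [10] studied the noise-injected network

$$\widetilde f_N(x)=\sum_{j=1}^N (a_j+\xi_j')\,\psi\Big(\sum_{i=1}^d (w_{j,i}+\xi_{j,i})x_i+b_j+\xi_{j,0}\Big)+\xi_0', \tag{2}$$

where $\psi(t)=\max\{t,0\}$ and the perturbations are independent with a common bounded law of mean zero and variance $\sigma^2$. (The biases carry minus signs in [10], which affects none of our results.) That paper gives the condition $\sigma^2\le C_0N^{-4}$ for $E[\widetilde f_N]$ to retain the deterministic order $O(N^{-1/2})$.

The noise in [10] is thus a disturbance to be kept small. We ask whether it can do the work of the hidden units instead: *for a fixed noise law, how many units does $E[\widetilde f_N]$ need in order to approximate every function?*

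From now on, $\psi$ is the ReLU. A *noise law* is a compactly supported probability measure $\mu$ on $\mathbb R$ with mean zero and positive variance. Let $\mathcal M_N(\mu)$ be the set of the functions $E[\widetilde f_N]$ as $a_j,w_{j,i},b_j$ vary. We call it *$L^p$-universal* if it is dense in $L^p(K_0)$ for every bounded open $K_0\subset\mathbb R^d$, and *uniformly universal* if it is dense in $C(K)$ for every compact $K\subset\mathbb R^d$.

Let $\mathcal P$ be the set of symmetric probability measures on $[-1,1]$ with no atom at $0$, equipped with the total variation distance. Let $\mathcal P_{\rm ac}$ consist of its absolutely continuous members, and $\mathcal P_{\mathbb Q}$ of its members carried by the rationals. Our main result is the following.

**Theorem 1.** For every $\sigma^2>0$, there is a symmetric noise law $\mu$ of variance $\sigma^2$ such that $\mathcal M_3(\mu)$ is $L^p$-universal for all $d\in\mathbb N$ and all $1\le p<\infty$. In particular,

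$$\inf_{a,w,b}\big\|E[\widetilde f_3]-f\big\|_{L^2(K_0)}=0\qquad\text{for every } f\in L^2(K_0).$$

Moreover, this universality holds for a generic law in each of $\mathcal P$, $\mathcal P_{\rm ac}$ and $\mathcal P_{\mathbb Q}$.

The law is chosen before the dimension, the target and the accuracy. It can be obtained from uniform noise, or from fair signs $\pm1$, by a modification on an event of arbitrarily small probability. A larger fixed width gives uniform approximation and permits smooth noise.

**Theorem 2.** For every integer $k\ge0$ and every $\sigma^2>0$, there is a symmetric noise law $\mu$ of variance $\sigma^2$, with a density in $C^k(\mathbb R)$, such that for every $d\in\mathbb N$ the set $\mathcal M_N(\mu)$ is uniformly universal with

$$N=\big(2(d+k+1)\big)^{5(d+1)}.$$

The next theorem shows that Theorem 1 does not extend to two units, to the uniform norm, or to all noise laws.

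**Theorem 3.** Let $\mu$ be a noise law, $d\in\mathbb N$ and $1\le p<\infty$.

(i) $\mathcal M_2(\mu)$ is not $L^p$-universal.

(ii) If $\mathcal M_N(\mu)$ is uniformly universal, then $N\ge d-1$.

(iii) If $\mu$ has finite support or is uniform on an interval, then $\mathcal M_N(\mu)$ is not $L^p$-universal for any $N$.

It is known that noise in the bias changes the effective activation; see Bengio–Léonard–Courville [11, Proposition 1]. This alone leaves each unit a ridge function, so the lower bound of [3] still applies. Our results depend on the noise in the input weights.

The idea of storing a countable dense family in one univariate object comes from [4], and category arguments for superpositions appear in Kahane [12]. The passage to several variables in [4] uses Kolmogorov's superposition theorem and a second hidden layer. Here it is made by the product structure of the noise.

As in [10], the theorems concern the expectation. The output weights in our construction are very large, and we make no claim about a single realization of (2). We also do not determine the least width for uniform approximation, which lies between the bounds of Theorems 2 and 3(ii).

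Section 2 collects the auxiliary lemmas. Theorems 1, 2 and 3 are proved in Sections 3, 4 and 5.

## 2 Preliminaries

Put $n=d+1$ and $z=(z_0,\dots,z_d)=(1,x_1,\dots,x_d)$. Let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^n$, and let $Q=[-R,R]^d$ with $R\in\mathbb N$. For $v\in\mathbb R^n$, define

$$\Phi_\mu(v;x):=E\big[\psi((v+\xi)\cdot z)\big],\qquad \xi\sim\mu^{\otimes n}.$$

The output perturbations in (2) are centered and independent of the others. Hence

$$\mathcal M_N(\mu)=\Big\{\sum_{j=1}^Na_j\Phi_\mu(v_j;\cdot):a_j\in\mathbb R,\ v_j\in\mathbb R^n\Big\}.$$

**Definition (generic property).** A property holds for a generic element of a complete metric space if it holds on a countable intersection of open dense sets.

Such an intersection is dense by Baire's theorem. The spaces $\mathcal P$, $\mathcal P_{\rm ac}$ and $\mathcal P_{\mathbb Q}$ are complete, since they are closed in the Banach space of finite signed measures.

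**Definition (hat and ramp functions).** We set

$$\Lambda(t):=\psi(t+1)-2\psi(t)+\psi(t-1),\qquad \Sigma(t):=\psi(t+1)-\psi(t-1).$$

Thus $\Lambda(t)=\max\{1-|t|,0\}$. The function $\Sigma$ is nondecreasing, equals $0$ for $t\le-1$, and equals $2$ for $t\ge1$.

We recall a classical result on polynomial approximation.

**Theorem 4** (Mergelyan; see [13, Theorem 20.5])**.** If $\Gamma\subset\mathbb C$ is compact, has empty interior and has connected complement, then the polynomials in one complex variable are dense in $C(\Gamma;\mathbb C)$.

The first lemma allows us to work with laws on $[-1,1]$ and to adjust the variance afterwards.

**Lemma 5.** The set $\mathcal M_N(\mu)$ is unchanged when the noise is multiplied by a positive constant. For fixed $v$, the map $\mu\mapsto\Phi_\mu(v;\cdot)\in C(Q)$ is continuous in total variation on the laws supported in $[-1,1]$.

*Proof.* The first assertion follows from $\psi((cv+c\xi)\cdot z)=c\,\psi((v+\xi)\cdot z)$ for $c>0$. For the second, the integrand is bounded on $[-1,1]^n\times Q$, and $\|\mu^{\otimes n}-\nu^{\otimes n}\|\le n\|\mu-\nu\|$. □

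We next approximate a given function using independent variables whose laws may differ from one another and may depend on the function.

**Lemma 6.** For $f\in C(Q)$ and $\delta>0$, there are independent bounded random variables $\zeta_0,\dots,\zeta_d$ and $A,B\in\mathbb R$ such that

$$\big\|f-A\,E[\Lambda(\zeta\cdot z)]-B\big\|_{C(Q)}<\delta .$$

*Proof.* We distinguish the coordinates by stable laws of different indices. Choose $c_1,\dots,c_d\in(0,1)$ linearly independent over $\mathbb Q$. Let $S_1,\dots,S_d$ be independent positive random variables with $E[e^{-sS_j}]=\exp(-s^{c_j})$ for $s\ge0$ [14, Section XIII.6]. This identity extends to $\operatorname{Re}s\ge0$ with the principal branch. Writing $\omega_j(s)=(\mathrm is)^{c_j}$ for real $s$, we obtain

$$F_t(x):=E[e^{-\mathrm itS\cdot x}]=\exp\Big(-\sum_{j=1}^dt^{c_j}\omega_j(x_j)\Big),\qquad t>0 .$$

We claim that the functions $F_t$ span a dense subspace of $C(Q;\mathbb C)$. Let $\lambda$ be a complex measure on $Q$ that annihilates all of them, and put $\omega^\kappa(x)=\prod_j\omega_j(x_j)^{\kappa_j}$. Then

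$$\sum_{\kappa\in\mathbb N_0^d}\frac{(-1)^{|\kappa|}}{\kappa!}\,t^{\kappa\cdot c}\int_Q\omega^\kappa\,d\lambda=0\qquad(t>0),$$

and the series converges absolutely. The exponents $\kappa\cdot c$ are distinct, and only finitely many lie below any bound. If some coefficient were nonzero, we could divide by the least power of $t$ with a nonzero coefficient and let $t\downarrow0$, obtaining a contradiction. Hence $\lambda$ annihilates every $\omega^\kappa$.

The map $\omega_j$ is a homeomorphism from $[-R,R]$ onto the union of two segments meeting only at $0$. By Theorem 4, the polynomials in $\omega_j$ are dense in $C([-R,R];\mathbb C)$. Taking tensor products gives $\lambda=0$, and the claim follows from the Hahn–Banach theorem.

Taking real parts, we find a bounded, uniformly continuous $F:\mathbb R\to\mathbb R$ such that $|f(x)-E[F(S\cdot x)]|<\delta/3$ on $Q$. Replace $S_j$ by $S_j'=\min\{S_j,T\}$. The expectation changes by at most $2\|F\|_\infty\sum_jP(S_j>T)$, which is less than $\delta/3$ for large $T$.

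Choose $B<\inf F$. Piecewise linear interpolation gives $M\in\mathbb N$ and a finite nonempty set $J\subset\mathbb Z$ such that

$$\Big|F(t)-B-\sum_{j\in J}\big(F(j/M)-B\big)\Lambda(Mt-j)\Big|<\frac\delta3\qquad(|t|\le dRT).$$

Let $A=\sum_{j\in J}(F(j/M)-B)$ and $\zeta_i=MS_i'$ for $i\ge1$. Let $\zeta_0$ be independent of these variables and equal to $-j$ with probability $(F(j/M)-B)/A$. The three estimates together prove the lemma. □

In $L^p$, the variables can be given a single symmetric law.

**Lemma 7.** For $f\in C(Q)$, $1\le p<\infty$ and $\delta>0$, there are a symmetric compactly supported law $\nu$, a vector $u\in\mathbb R^n$ and $A,B\in\mathbb R$ such that

$$\big\|f-A\,E[\Lambda((u+\eta)\cdot z)]-B\big\|_{L^p(Q)}<\delta,\qquad \eta\sim\nu^{\otimes n}. \tag{3}$$

The law $\nu$ can be chosen absolutely continuous. It can also be chosen with finite support in $\mathbb Q\setminus\{0\}$.

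*Proof.* We place the laws of Lemma 6 far apart and use $u$ to select one of them in each coordinate. Take $\zeta$ from Lemma 6 with an accuracy that makes the $L^p$ error less than $\delta/2$. For $L>0$, let $\nu$ be the law of

$$L\ell+\operatorname{sgn}(\ell)\,\zeta_{|\ell|-1},$$

where the label $\ell$ is uniform on $\{\pm1,\dots,\pm n\}$ and independent of $\zeta$. This law is symmetric. Put $u_i=-L(i+1)$, and let $\ell_i$ be the label of $\eta_i$. Then

$$(u+\eta)\cdot z=L\sum_{i=0}^d(\ell_i-i-1)z_i+O(1),$$

where the remainder is bounded independently of $L$.

With probability $(2n)^{-n}$ we have $\ell_i=i+1$ for all $i$. Conditionally on this event, $u+\eta$ has the law of $\zeta$. For each other choice of labels, the coefficient of $L$ is a nonzero affine function of $x$. Consequently,

$$(2n)^nE[\Lambda((u+\eta)\cdot z)]\longrightarrow E[\Lambda(\zeta\cdot z)]\qquad(L\to\infty)$$

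outside finitely many hyperplanes. Bounded convergence gives (3) for large $L$.

Since $\Lambda$ is Lipschitz, (3) persists when each $\eta_i$ is moved by a sufficiently small amount. We may therefore convolve $\nu$ with the uniform law on $[-\tau,\tau]$, for a small rational $\tau>0$. We may then also round to the nearest odd multiple of $\tau$. Both operations preserve symmetry. □

The last lemma is needed only for Theorem 2. Put

$$D:=2nd,\qquad Z:=\{x:x_1\cdots x_d=0\},\qquad W(x):=|x_1\cdots x_d|^{1/n}.$$

For real $\varphi\in C_c^\infty(\mathbb R)$, define $C_\varphi=0$ on $Z$ and

$$C_\varphi(x):=\int_{\mathbb R}\prod_{i=0}^d\varphi(s+\log|z_i|)\,ds\qquad(x\notin Z).$$

Since $z_0=1$, this function vanishes near $Z$. Hölder's inequality gives $|C_\varphi|\le\|\varphi\|_{L^n}^n$.

**Lemma 8.** Every $f\in C(Q)$ that vanishes near $Z$ is a uniform limit of functions of the form

$$\sum_{\alpha\in\{0,\dots,D-1\}^d}x^\alpha\,W(x)\big(C_{\varphi_\alpha}(x)-C_{\widetilde\varphi_\alpha}(x)\big).$$

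*Proof.* We first treat functions with the same symmetries as $C_\varphi$. Write $y_i=\log|z_i|$, $\mathbf 1=(1,\dots,1)$ and $\operatorname{osc}y=\max_{i,j}|y_i-y_j|$. Let $\mathcal I$ be the space of continuous functions $H$ on $\mathbb R^n$ that are invariant under permutations of the coordinates and under $y\mapsto y+s\mathbf1$, and that vanish when $\operatorname{osc}y$ is large. We regard them as functions of $x$, equal to zero on $Z$.

Let $H\in\mathcal I$. Choose $\theta\in C_c(\mathbb R)$ with integral one, and put $H_0(y)=H(y)\,\theta(n^{-1}\sum_i y_i)$. Then $H_0$ is symmetric, has compact support in some $(-T,T)^n$, and satisfies

$$H(y)=\int_{\mathbb R} H_0(y+s\mathbf1)\,ds.$$

Approximate $H_0$ uniformly by sums of products $\varphi_0\otimes\dots\otimes\varphi_d$ with $\varphi_i\in C_c^\infty(-T,T)$, and symmetrize. The symmetrization of such a product is

$$\frac1{2^nn!}\sum_{\epsilon\in\{\pm1\}^n}\epsilon_0\cdots\epsilon_d\Big(\sum_i\epsilon_i\varphi_i\Big)^{\otimes n}.$$

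Integration in $s$ multiplies the uniform error by at most $2T$. Hence $H$ is a uniform limit of linear combinations of the $C_\varphi$.

Next, the closure of $\{WC_\varphi\}$ in $C(Q)$ is a convex cone. It is closed under positive multiples, since $C_{c\varphi}=c^nC_\varphi$. For sums, let $\varphi_1,\varphi_2$ be supported in $[-T,T]$ and put $\varphi=\varphi_1+\varphi_2(\cdot-L)$. Where $\operatorname{osc}y<L-2T$, the mixed terms vanish and $C_\varphi=C_{\varphi_1}+C_{\varphi_2}$. For large $L$, every other point of $Q$ has some $|x_i|\le Re^{2T-L}$. On this remaining set $W$ tends to zero uniformly, while $C_\varphi$ stays bounded. Thus

$$WC_\varphi\to WC_{\varphi_1}+WC_{\varphi_2}\quad\text{in } C(Q).$$

Separating positive and negative coefficients, we conclude that each $WH$ with $H\in\mathcal I$ is a uniform limit of functions $W(C_\varphi-C_{\widetilde\varphi})$.

Finally, choose $\chi\in\mathcal I$ with $0\le\chi\le1$ and $\chi=1$ on the support of $f$. Approximating the continuous function $f/W$ by polynomials $\Pi$ shows that $f$ is a uniform limit of functions $W\chi\Pi$. Each $x_i=z_i/z_0$ is a root of

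$$\prod_{\substack{0\le j,l\le d\\ j\ne l}}\big(X^2-e^{2(y_j-y_l)}\big).$$

This polynomial in $X$ is monic of degree $D$, and multiplication by any of its coefficients preserves $\mathcal I$. Reducing the powers of each $x_i$ by this relation gives

$$\chi\Pi=\sum_{\alpha\in\{0,\dots,D-1\}^d}x^\alpha H_\alpha,\qquad H_\alpha\in\mathcal I.$$

Applying the preceding conclusion to each $WH_\alpha$ proves the lemma. □

## 3 Proof of Theorem 1

We insert a small copy of the law of Lemma 7 into an arbitrary law, and show that three units can detect it.

Let $\mathcal X$ be one of $\mathcal P$, $\mathcal P_{\rm ac}$, $\mathcal P_{\mathbb Q}$. Fix $d,R,p\in\mathbb N$, a polynomial $f$ with rational coefficients, and a rational $\delta>0$. Set

$$U:=\big\{\mu\in\mathcal X:\ \|f-g\|_{L^p(Q)}<2\delta\ \text{ for some } g\in\mathcal M_3(\mu)\big\}.$$

This set is open by Lemma 5. We prove that it is dense.

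Let $\mu_0\in\mathcal X$. Take $\nu,u,A,B$ from Lemma 7, with $\nu$ supported in $\mathbb Q\setminus\{0\}$ if $\mathcal X=\mathcal P_{\mathbb Q}$ and absolutely continuous otherwise. Let $\varepsilon\in(0,1)$ satisfy

$$|B|\,\varepsilon^n|Q|^{1/p}<\delta . \tag{4}$$

For rational $h>0$, let $\nu_h$ be the image of $\nu$ under multiplication by $h$, and put

$$\mu_h:=(1-\varepsilon)\mu_0+\varepsilon\nu_h .$$

For small $h$, we have $\mu_h\in\mathcal X$ and $\|\mu_h-\mu_0\|\le2\varepsilon$.

Let $\xi\sim\mu_h^{\otimes n}$ and $T_h=(u+\xi/h)\cdot z$. Define

$$g_h(x):=A\varepsilon^{-n}E[\Lambda(T_h)]+B\,E[\Sigma(T_h)].$$

For $j=-1,0,1$, we have $E[\psi(T_h+j)]=h^{-1}\Phi_{\mu_h}(hu+jhe_0;x)$. Both $\Lambda$ and $\Sigma$ are built from these three shifts, so $g_h\in\mathcal M_3(\mu_h)$.

To find the limit of $g_h$, condition on the set $I\subset\{0,\dots,d\}$ of coordinates of $\xi$ drawn from $\mu_0$. Then $T_h$ has the law of

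$$u\cdot z+\sum_{i\notin I}\eta_iz_i+h^{-1}Y_I(x),\qquad Y_I(x):=\sum_{i\in I}X_iz_i,$$

where $\eta\sim\nu^{\otimes n}$ and $X\sim\mu_0^{\otimes n}$ are independent.

Suppose that $I\neq\emptyset$. Since $\mu_0(\{0\})=0$, the function $Y_I$ is almost surely a nonzero affine function. Fubini's theorem gives $P(Y_I(x)=0)=0$ for a.e. $x$. For such $x$, symmetry gives

$$P(Y_I(x)>0)=P(Y_I(x)<0)=\tfrac12.$$

As $h\to0$, the conditional expectations of $\Lambda(T_h)$ and $\Sigma(T_h)$ therefore tend to $0$ and $1$, respectively.

The event $I=\emptyset$ has probability $\varepsilon^n$. Conditionally on it, $T_h$ has the law of $T=(u+\eta)\cdot z$. Hence, for a.e. $x$,

$$g_h(x)\longrightarrow A\,E[\Lambda(T)]+B+B\varepsilon^n\big(E[\Sigma(T)]-1\big).$$

The functions $g_h$ are bounded uniformly in $h$, so the convergence also holds in $L^p(Q)$. Since $|\Sigma-1|\le1$, the estimates (3) and (4) show that $\mu_h\in U$ for small $h$. As $\varepsilon$ can be arbitrarily small, $U$ is dense.

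There are countably many choices of $(d,R,p,f,\delta)$, so a generic $\mu\in\mathcal X$ belongs to all the sets $U$. Polynomials with rational coefficients are dense in $L^p(K_0)$, every $K_0$ lies in some $Q$, and convergence for integer exponents implies convergence for smaller exponents. Thus $\mathcal M_3(\mu)$ is $L^p$-universal for all $d$ and all $1\le p<\infty$. By Lemma 5, we can rescale $\mu$ to have variance $\sigma^2$. Theorem 1 follows. □

## 4 Proof of Theorem 2

The limits used for Theorem 1 fail on certain hyperplanes. To obtain uniform convergence, we take finite differences in the input weights as well as in the bias.

Let $\mathcal D_k$ be the complete metric space of even probability densities in $C^k(\mathbb R)$ that vanish outside $[-1,1]$, with the $C^k$ distance. Its $C^\infty$ members that are positive at $0$ form a dense subset: shrink the support slightly, mollify, and mix with a fixed even bump. We identify a density with its law.

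Let $r$ be the least even integer with $r\ge dD+k+4$. For $\alpha\in\{0,\dots,D-1\}^d$, put

$$\beta=(\beta_0,\dots,\beta_d):=(r-|\alpha|,\ r+\alpha_1,\ \dots,\ r+\alpha_d).$$

Every $\beta_i$ is at least $k+4$, and $m:=|\beta|=rn$ is even. Let $\Delta_\tau^\beta$ be the forward difference with step $\tau$ and order $\beta_i$ in the variable $v_i$. A *block* of type $\beta$ for $q$ is a function

$$x\mapsto A\,\Delta^\beta_\tau\Phi_q(0;x),\qquad A\in\mathbb R,\ \tau>0.$$

It uses $\prod_i(\beta_i+1)\le(r+1)^n$ units.

Write $\widehat\rho(t)=\int e^{-\mathrm its}\rho(s)\,ds$. For a real even Schwartz function $\rho$, define

$$I_\beta[\rho](x):=\int_{\mathbb R}t^{\beta_0-2}\widehat\rho(t)\prod_{i=1}^d(tx_i)^{\beta_i}\widehat\rho(tx_i)\,dt .$$

The first factor is integrable and the others are bounded, so $I_\beta$ is continuous from the Schwartz topology to $C(Q)$. We establish three facts about it.

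First, let $q\in\mathcal D_k\cap C^\infty$. Then $\Phi_q(v;x)=G_x(v\cdot z)$, where $G_x(s)=E[\psi(s+\xi\cdot z)]$. The second derivative of $G_x$ is the density of the symmetric variable $\xi\cdot z$:

$$G_x''(s)=\frac1{2\pi}\int_{\mathbb R} e^{\mathrm its}\,\widehat q(t)\prod_{i=1}^d\widehat q(tx_i)\,dt .$$

Since $|\widehat q|\le1$, the derivative $G_x^{(m+1)}$ is bounded independently of $x$. Therefore, uniformly on $Q$,

$$\lim_{\tau\to0}\tau^{-m}\Delta_\tau^\beta\Phi_q(0;x)=z^\beta G_x^{(m)}(0)=\frac{(-1)^{m/2-1}}{2\pi}\,I_\beta[q](x). \tag{5}$$

Second, suppose also that $q(0)>0$, and let $\rho\in C_c^\infty(\mathbb R)$ be real and even with integral zero. For small $h>0$, the function

$$q_h:=q+h^{k+1}\rho(\cdot/h)$$

belongs to $\mathcal D_k$, and $q_h\to q$ in $C^k$. Put $\rho_h(s)=h^{-k-1}q_h(hs)$. A change of variables gives

$$I_\beta[\rho_h]=h^{m-1-n(k+2)}I_\beta[q_h],\qquad \widehat\rho_h(t)-\widehat\rho(t)=h^{-k-2}\,\widehat q(t/h).$$

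It follows that

$$\int_{\mathbb R}\big|t^{\beta_0-2}(\widehat\rho_h-\widehat\rho)(t)\big|\,dt=O(h^{\beta_0-k-3}),\qquad \sup_t\big|t^{\beta_i}(\widehat\rho_h-\widehat\rho)(t)\big|=O(h^{\beta_i-k-2}).$$

All these exponents are positive. Hence, uniformly on $Q$,

$$\lim_{h\to0}h^{m-1-n(k+2)}I_\beta[q_h]=I_\beta[\rho]. \tag{6}$$

Third, given real $\varphi\in C_c^\infty(\mathbb R)$, define a real even Schwartz function $\rho$ by

$$\widehat\rho(t)=|t|^{-r+1/n}\varphi(\log|t|),\qquad\widehat\rho(0)=0.$$

Its integral is zero, so it is a limit in the Schwartz topology of even $C_c^\infty$ functions with integral zero. Since $r$ is even and $m=rn$, for $x\notin Z$ we have

$$I_\beta[\rho](x)=2x^\alpha W(x)\int_0^\infty\prod_{i=0}^d\varphi(\log t+\log|z_i|)\,\frac{dt}t=2x^\alpha W(x)C_\varphi(x). \tag{7}$$

The first and last expressions also agree on $Z$, where both vanish.

Fix $\varphi$ and $\delta>0$. By (5)–(7), the densities that have a block of type $\beta$ at $C(Q)$-distance less than $\delta$ from $x^\alpha WC_\varphi$ are dense in $\mathcal D_k$. They form an open set by Lemma 5. Intersect these sets over all $d,R,\alpha$, all rational $\delta>0$, and a countable dense subset of $\{x^\alpha WC_\varphi\}$ in $C(Q)$. Baire's theorem and Lemma 8 give one density $q$ with the following property.

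> $(*)$ In every dimension $d$ and for every $R$, each $f\in C(Q)$ that vanishes near $Z$ is a uniform limit of sums of $2D^d$ blocks for $q$.

It remains to remove the vanishing condition. For $S\subset\{1,\dots,d\}$, let

$$Q_S=\{x\in Q:x_i=0\text{ for }i\notin S\}.$$

A block in the variables $(x_i)_{i\in S}$ extends to $\mathbb R^d$ by setting the remaining nominal input weights equal to zero. The extension agrees with the original block on $Q_S$, because the additional perturbations are multiplied by zero there. It vanishes whenever $x_i=0$ for some $i\in S$, because $\Phi_q(v;x)$ then does not depend on $v_i$.

Let $f\in C(Q)$ and $\delta>0$. We treat the subsets $S$ one at a time, in order of nondecreasing size. For $S=\emptyset$, one unit matches $f(0)$ exactly.

Now let $S\ne\emptyset$, and suppose that the current residual $F$ satisfies $|F|\le\delta'$ on all previously treated sets $Q_{S'}$, where $\delta'>0$. These sets cover $\{x\in Q_S:\prod_{i\in S}x_i=0\}$. Hence the continuous function

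$$\operatorname{sgn}(F)\max\{|F|-2\delta',0\}$$

vanishes near that subset of $Q_S$. By $(*)$ in dimension $|S|$, it can be approximated on $Q_S$ within $\delta'$ by a sum of blocks. Subtract their extensions from $F$. The new residual is at most $3\delta'$ in absolute value on $Q_S$. It is unchanged on each earlier $Q_{S'}$, because $S\not\subset S'$. Starting with $\delta'=\delta$, we finish with error at most $3^{2^d}\delta$ on $Q$.

Both $D$ and $r$ increase with the dimension, and $r+1\le2nd^2+k+6\le2n^3+k$. The number of units used is therefore at most

$$2^d\cdot2D^d(r+1)^n\le\big(4n^2(2n^3+k)\big)^n\le\big(2(n+k)\big)^{5n},$$

independently of $f$, $R$ and $\delta$. Rescaling $q$ by Lemma 5 proves Theorem 2. □

## 5 Proof of Theorem 3

We abbreviate $\Phi_\mu(v;\cdot)$ to $\Phi(v)$.

**(i)** Choose $f\in L^p(\mathbb R^d)$ that is essentially unbounded above and below on every ball. Such a function exists by Baire's theorem, since for each rational ball $O$ and each $j\in\mathbb N$, the sets $\{f:\pm f\le j\text{ a.e. on }O\}$ are closed and nowhere dense.

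If $\mathcal M_2(\mu)$ were $L^p$-universal, there would be a sequence

$$g_l=a_l\Phi(v_l)-a_l'\Phi(v_l')\longrightarrow f\quad\text{a.e. on }\mathbb R^d .$$

We pass to subsequences freely. After exchanging the two units and replacing $f$ by $-f$ if necessary, we may assume that $a_l\ge|a_l'|$. If $a_l'\le0$ or $v_l'=v_l$ infinitely often, then $f\ge0$, which is impossible. So we may assume that

$$a_l\ge a_l'>0,\qquad v_l'=v_l+h_lu_l,\qquad h_l>0,\qquad |u_l|=1,\qquad u_l\to u.$$

If $u\ne e_0$, then $u\cdot z<0$ on some closed ball. On that ball $\Phi(v_l')\le\Phi(v_l)$ for large $l$, so $f\ge0$ there. Hence $u=e_0$. Write

$$g_l=A_l\Phi(v_l)-B_l\Psi_l,\qquad A_l=a_l-a_l',\quad B_l=a_l'h_l,\quad \Psi_l=\frac{\Phi(v_l')-\Phi(v_l)}{h_l}.$$

For each $x$ we have $u_l\cdot z\to1$, and for large $l$,

$$(u_l\cdot z)\,P\big((v_l+\xi)\cdot z>0\big)\le\Psi_l(x)\le u_l\cdot z. \tag{8}$$

If $(B_l)$ had a bounded subsequence, $f$ would be bounded below. Hence $B_l\to\infty$.

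Suppose that $|v_l|\to\infty$ and $v_l/|v_l|\to\omega$. If $\omega\ne e_0$, the boundedness of the noise gives a ball on which $\Phi(v_l)=0$ for large $l$, so $f\le0$ there. If $\omega=e_0$, then for large $l$ both preactivations are almost surely positive on the unit ball. In that case $g_l$ is affine on this ball, and so is its a.e. limit $f$. Both cases contradict the choice of $f$. We may therefore assume that $v_l\to v$ and $A_l/B_l\to\gamma\in[0,\infty]$.

The continuous function $\Phi(v)$ is unbounded. Indeed, write $v=(b,w)$. For $x=(t,0,\dots,0)$ with $t>0$,

$$\Phi(v;x)+\Phi(v;-x)\ge t\,E|w_1+\xi_1|-E|b+\xi_0|,$$

and $E|w_1+\xi_1|>0$ because the variance is positive.

On the other hand, $g_l/B_l\to0$ a.e. By (8) and Fatou's lemma,

$$0<P\big((v+\xi)\cdot z>0\big)\le\gamma\,\Phi(v;x)\le1$$

for a.e. $x$ in the nonempty open set $\{\Phi(v)>0\}$. Thus $0<\gamma<\infty$ and, by continuity, $\Phi(v)\le1/\gamma$ everywhere. This is a contradiction.

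**(ii)** Let $N\le d-2$, and let $g\in\mathcal M_N(\mu)$ have input weights $w_1,\dots,w_N\in\mathbb R^d$. Let $\pi$ be the cyclic shift of the coordinates, and let $V=\{x:\sum_ix_i=0\}$. Since $\dim V>N$, there is a unit vector $e\in V$ with $w_j\cdot e=w_j\cdot\pi e$ for all $j$. The perturbations are exchangeable, so

$$g(te)=g(t\pi e)\qquad(t\in\mathbb R).$$

Take $f(x)=\sum_{i=1}^dx_i|x|^{2i}$. Every unit vector $e\in V$ satisfies $e\ne\pi e$, so

$$f(te)-f(t\pi e)=\sum_{i=1}^d(e-\pi e)_i\,t^{2i+1}$$

is a nonzero polynomial. By compactness, its maximum modulus on $[0,1]$ is at least some $c>0$ independent of $e$. Every $g\in\mathcal M_N(\mu)$ is therefore at uniform distance at least $c/2$ from $f$ on the closed unit ball.

**(iii)** We count sign changes, as in [5, Theorem 5]. If $\mu$ has finite support, then $\Phi(v)$ is a combination of a fixed number of ReLU units. If $\mu$ is uniform, we may take it uniform on $[-1,1]$ by Lemma 5. Integrating in each coordinate then gives

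$$\Phi(v;x)=\frac1{2^n(n+1)!\,x_1\cdots x_d}\sum_{\epsilon\in\{\pm1\}^n}\epsilon_0\cdots\epsilon_d\,\psi\big((v+\epsilon)\cdot z\big)^{n+1}\qquad(x\notin Z).$$

Let $g\in\mathcal M_N(\mu)$ and fix $x_2,\dots,x_d\in(0,1)$. In both cases, $x_1g(x)$ is piecewise polynomial in $x_1\in(0,1)$, with degree and number of pieces bounded in terms of $N,d,\mu$. Thus $(0,1)$ splits into at most $J=J(N,d,\mu)$ intervals, on each of which $g\ge0$ or $g\le0$.

Take $f(x)=\sin(4\pi Jx_1)$. At least $J$ of its $2J$ periods contain no division point in their interior. Each such period contains a half-period on which $fg\le0$, and so contributes at least $1/(2\pi J)$ to $\int_0^1|f-g|\,dx_1$. Integrating in the other variables, we obtain

$$\|f-g\|_{L^p((0,1)^d)}\ge\|f-g\|_{L^1((0,1)^d)}\ge\frac1{2\pi}.$$

Theorem 3 follows. □
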